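\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Randomized Prediction Approach to the Cost of Information Delay in Degenerate Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the optimal cost of a nonlinear It\^o system rises, on a finite horizon, when the controller learns the driving noise with a delay $h$. The coefficients are bounded, and the diffusion may depend on both the state and the control and may degenerate arbitrarily. For data that are Lipschitz in the state, the rise is $O(\sqrt h)$. For data that also have Lipschitz gradients in the state, are Lipschitz in time and are continuous in the control, it is $O(h\log^5(1/h))$, uniformly in the initial state. The first order is sharp, and the second is sharp up to the logarithm. No convexity and no regularity of the value function are assumed. The method has three steps. Firstly, we generate from the delayed data an exact Brownian motion, which drives a delay-free copy of the system. Secondly, we arrange that the state is conditionally almost Gaussian around this copy. Finally, we supply the required covariance from the noise of the system itself.
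\end{abstract}

\section{Introduction}

A controller that receives its data through a network acts on old information. For a linear system with additive noise and quadratic cost, it is optimal to feed the predicted state to the delay-free controller. This fails when the noise is multiplied by the control, because the decisions then determine the prediction error.

For linear systems with multiplicative noise and quadratic cost, the problem has an explicit solution. \cite{ZLXF} treated discrete time and \cite{ZX} treated It\^o systems. \cite{MXZ} solved the underlying delayed forward-backward equations by discretization and backward induction, and recovered the optimal $\F_{t-h}$-adapted control. \cite{YS} carried that method over to games with two delays. In the Riccati equation of \cite{MXZ}, the delay acts through a window of length $h$, which suggests a loss of performance of first order in $h$.

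Much less is known for nonlinear systems. \cite{SZ} described the delayed problem by a master equation on a space of probability measures. Since that equation is infinite dimensional, one wants to know how far its solution lies from the ordinary delay-free value. Replacing $u(t)$ by $u(t-h)$ does not answer this, because the change in the stochastic integral is not small uniformly over controls. Expanding the value function does not answer it either, because for a degenerate system this function need not be differentiable, even with smooth data.

The closest quantitative results that we know concern piecewise constant controls. For bounded Lipschitz data, \cite{K99} obtained the order $1/6$ in the step size and \cite{JPR} the order $1/4$. First order was proved in \cite{JPR,RSTZ} when the value functions are assumed smooth. Such controls use current information at every sampling instant, so these results give no bound for delay.

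Let $V_h$ be the optimal cost under delay $h$. For bounded coefficients, and with no nondegeneracy condition, we prove
\begin{align*}
0\le V_h-V_0&\le C\sqrt h &&\text{under the Lipschitz assumption (H1)},\\
0\le V_h-V_0&\le Ch\log^5(1/h) &&\text{under (H1) and the $C^{1,1}$ assumption (H2)}.
\end{align*}
The second bound, Theorem \ref{main}, is the main result. Both hold at every initial time and state, and neither power of $h$ can be raised. The first bound comes from a stronger statement about trajectories: under (H1), for every delay-free control there is a delayed control with exactly the same law whose trajectory is within $C\sqrt h$ of a delay-free trajectory, in $L^2$ at each time.

Several ingredients come from elsewhere. Lemma \ref{sample} is a delayed and approximate form of the intertwining construction of \cite{RP,DF}. Its Gaussian case is modelled on the insider of \cite{Kyle,BP}, whose orders look like pure noise while they transmit a private signal. The Gaussian completion of a martingale used in Theorem \ref{first} is classical. Inequality (\ref{pause}) is a delayed version of the second derivative bound in the directions of the noise \cite[Chapter 4]{K80}. Counting updates by the doubling of a determinant is borrowed from \cite{APS}.

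The problem is stated in Section 2, and the predictors are constructed in Section 3. Section 4 applies them to the control problem and proves sharpness. Section 5 concludes, and one technical proof is placed in Section 6.

Notation: a prime denotes the transpose, $|\cdot|$ the Euclidean or Frobenius norm, and $\|\cdot\|$ the total variation norm of a signed measure (the $L^1$ norm of its density, if it has one). $\N(x,\Sigma)$ is a Gaussian law, and $\xi$ is a standard Gaussian vector independent of everything else. The process $w$ is a $d$-dimensional Brownian motion. $\F_t$ is the completed $\sigma$-field generated by $w$ up to time $t$ and by a \emph{seed}, which is a sequence of independent uniform variables independent of $w$. We put $\F_t=\F_0$ for $t<0$.

\section{Problem Formulation}

Let $U$ be a Polish space. For $s\in[0,T]$ and $x_0\in R^n$, consider the system and the cost
\begin{align}
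dx(t)&=b(t,x(t),u(t))dt+\sigma(t,x(t),u(t))dw(t),\qquad x(s)=x_0,\label{sys}\\
J(s,x_0;u)&=E\Big[\int_s^Tf(t,x(t),u(t))dt+g(x(T))\Big].\label{cost}
\end{align}
The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$. Let $\mathcal U_h(s)$ be the set of $U$-valued processes that are progressively measurable for the filtration generated at time $t$ by the seed and by $w(r)-w(s)$, $s\le r\le t-h$. For $s=0$ these are the $\F_{t-h}$-adapted controls, as in \cite{MXZ}. Define
\[
V_h(s,x_0)=\inf_{u\in\mathcal U_h(s)}J(s,x_0;u),\qquad h\ge0 .
\]
Conditioning on the seed shows that the infimum is the same over controls that do not use it. Randomization is therefore only a tool in the proofs. Clearly $V_h$ is nondecreasing in $h$.

We use the following assumptions, with a constant $K\ge1$.

\medskip
\noindent{\bf (H1)} The functions $b,\sigma,f$ are Borel and bounded by $K$. The functions $b,\sigma,f,g$ are $K$-Lipschitz in $x$.

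\medskip
\noindent{\bf (H2)} The functions $b,\sigma,f,g$ are differentiable in $x$, with derivatives that are $K$-Lipschitz in $x$. The functions $b,\sigma,f$ are $K$-Lipschitz in $t$ and continuous in the control.

\medskip
The problem is to bound $V_h-V_0$. Throughout, $0<h\le1/2$ and $\ell=\log(1/h)$. The constants $C$, and the threshold meant by ``small $h$'', depend only on $K,T,n,d$.

\section{The Method of Randomized Prediction}

We first give a sampling procedure that prescribes the conditional law of a delayed state. We then apply it to the system with frozen coefficients, and after that to the linearized system. The initial time is $0$ in this section. Other initial times follow by a shift, with the same constants. Let $t_k=kh$ for all integers $k$.

Call a continuous process $B$ an \emph{$h$-predictor} if it has the law of a $d$-dimensional Brownian motion and $B(t)$ is $\F_{t-h}$-measurable for every $t$. Let $\G_t$ be its own completed filtration, which is trivial for $t\le0$. Integrals against $dB$ are always taken in $\{\G_t\}$. They are functionals of the path of $B$, so they can be defined on Wiener space before $B$ is constructed.

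Let $u$ be a delay-free control, that is, a progressively measurable functional of a Brownian path. Evaluated along an $h$-predictor, it belongs to $\mathcal U_h(0)$. With this control we compare the \emph{copy} $x$ and the \emph{plant} $z$:
\begin{align}
dx&=b(t,x,u)dt+\sigma(t,x,u)dB,\qquad x(0)=x_0,\label{copy}\\
dz&=b(t,z,u)dt+\sigma(t,z,u)dw.\label{plant}
\end{align}
The pair $(x,u)$ has exactly the delay-free law. We write $b_t=b(t,x(t),u(t))$ and $\sigma_t=\sigma(t,x(t),u(t))$.

The predictor is built with the help of an auxiliary equation
\begin{equation}\label{aux}
dy=\beta^0_t(y)dt+\sum_{j=1}^d\beta^j_t(y)dw^j .
\end{equation}
Here the $\beta^j_t$ are affine in $y$. Their coefficients are $\{\G_t\}$-progressive, bounded along each path, and zero for $t\notin[0,T]$. We put $y(t)=y(0)$ for $t<0$. When the path of $B$ is frozen, (\ref{aux}) has deterministic coefficients. Let $P_{s,t}$ be its transition operator from time $s$ to time $t$, acting on signed measures. It is $\G_t$-measurable and does not increase $\|\cdot\|$.

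\begin{lemma}\label{sample}
For $k\ge-1$, let $\nu_k$ be a $\G_{t_{k+1}}$-measurable random probability measure on $R^n$. For $k\ge0$ put
\[
\eta_k=E\big\|E[\nu_k|\G_{t_k}]-P_{t_{k-2},t_{k-1}}\nu_{k-1}\big\|.
\]
There exist an $h$-predictor $B$ and a solution $y$ of (\ref{aux}), with $y(0)$ $\F_0$-measurable of law $\nu_{-1}$, such that the conditional law $\rho_k$ of $y(t_{k-1})$ given $\G_{t_{k+1}}$ satisfies
\[
E\|\rho_k-\nu_k\|\le\eta_0+\dots+\eta_k .
\]
\end{lemma}

\begin{proof}
Draw $y(0)$ from the seed, so that $\rho_{-1}=\nu_{-1}$. Suppose that $B$ has been constructed on $[0,t_k]$, has the Wiener law there, and is $\F_{t_{k-2}}$-measurable. This determines $y$ up to time $t_k$. The increments of $w$ after $t_{k-2}$ are independent of $\F_{t_{k-2}}$. Hence the law of $y(t_{k-1})$ given $\G_{t_k}$ is
\[
\lambda=P_{t_{k-2},t_{k-1}}\rho_{k-1}.
\]

Work conditionally on $\G_{t_k}$. Let $\omega$ denote the increment path of $B$ on $[t_k,t_{k+1}]$, and let $\mu$ be the Wiener measure on such paths. The measure $Q(d\omega,dy)=\mu(d\omega)\nu_k(\omega,dy)$ has second marginal $\bar\nu=E[\nu_k|\G_{t_k}]$.

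With an unused seed variable, draw $y^*$ so that $(y(t_{k-1}),y^*)$ is a maximal coupling of $\lambda$ and $\bar\nu$. With another, draw $\omega$ from $Q(d\omega\,|\,y^*)$. Then $(\omega,y^*)$ has conditional law $Q$. So the extended path $B$ has the Wiener law, it is $\F_{t_{k-1}}$-measurable, and $y^*$ has law $\nu_k$ given $\G_{t_{k+1}}$. Therefore
\[
E\|\rho_k-\nu_k\|\le2P\big(y^*\ne y(t_{k-1})\big)=E\|\lambda-\bar\nu\|\le E\|\rho_{k-1}-\nu_{k-1}\|+\eta_k .
\]
This completes the induction. For $t\in[t_k,t_{k+1}]$ we have $t_{k-1}\le t-h$, so $B$ is an $h$-predictor.
\end{proof}

When the fields $\beta^j_t$ do not depend on $y$, all the errors $\eta_k$ can be made zero.

\begin{theorem}\label{first}
Assume (H1). For every delay-free control $u$ there is an $h$-predictor such that the solutions of (\ref{copy})--(\ref{plant}) with $z(0)=x_0$ satisfy
\begin{equation}\label{shadow}
\sup_{t\le T}E|z(t)-x(t)|^2\le Ch,\qquad E\sup_{t\le T}|z(t)-x(t)|^2\le Ch\ell .
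\end{equation}
\end{theorem}

\begin{proof}
Set $\sigma_t=0$ outside $[0,T]$. Take $\beta^0=0$, $\beta^j_t=\sigma^j_t$ and $M(t)=\int_0^t\sigma_rdB(r)$. For $0\le t-s\le2h$ define
\[
\nu_{s,t}=\N\Big(M(t),\ 2K^2hI-\int_s^t\sigma_r\sigma_r'dr\Big),\qquad \nu_k=\nu_{t_{k-1},t_{k+1}} .
\]
The covariance is nonnegative by (H1). The operator $P_{s,t}$ is convolution with $\N(0,\int_s^t\sigma_r\sigma_r'dr)$, so $P_{t_{k-2},t_{k-1}}\nu_{k-1}=\nu_{t_{k-1},t_k}$. The characteristic function of $\nu_{s,t}$ at $\theta$ is
\[
\exp\Big(i\theta'M(t)+\frac12\int_s^t|\sigma_r'\theta|^2dr-K^2h|\theta|^2\Big),
\]
which is a bounded martingale in $t$. Thus $E[\nu_k|\G_{t_k}]=\nu_{t_{k-1},t_k}$ as well, and $\eta_k=0$. By Lemma \ref{sample}, $y(t_{k-1})-M(t_{k+1})$ is conditionally centered Gaussian with covariance at most $2K^2hI$.

Let $e(t)=\int_0^t\sigma_rdw(r)-M(t)$. On $[t_k,t_{k+1}]$,
\[
e(t)=[y(t)-y(t_{k-1})]+[y(t_{k-1})-M(t_{k+1})]+[M(t_{k+1})-M(t)]-y(0).
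\]
The first and third terms are increments of martingales, each in its own filtration, with quadratic variation at most $Ch$. The other two are conditionally Gaussian with variance at most $Ch$. So the supremum of $|e|$ over this interval has $L^p$ norm at most $C\sqrt{ph}$ for all $p\ge2$. In particular $E|e(t)|^2\le Ch$. Summing the $p$-th moments over the intervals with $p=2+\ell$ gives $E\sup_{t\le T}|e(t)|^2\le Ch\ell$. Finally,
\[
z(t)-x(t)=\int_0^t[b(r,z,u)-b_r]dr+\int_0^t[\sigma(r,z,u)-\sigma_r]dw(r)+e(t),
\]
and (\ref{shadow}) follows from the inequalities of Doob and Gronwall.
\end{proof}

\begin{remark}
The construction uses only that $\sigma_t$ is bounded and $\{\G_t\}$-progressive. The second estimate in (\ref{shadow}) therefore holds, with the same proof, for bounded non-anticipative coefficients that are Lipschitz in the state path for the supremum norm and measurable in the control path. This includes state delays and multiple input delays.
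\end{remark}

The error $\sqrt h$ cannot be reduced, but it can be centered. For this we let the copy carry a Gaussian law along its linearized flow. Assume (H1)--(H2). Let $A_t$ and $\bar A^j_t$ be the Jacobian matrices in $x$ of $b$ and $\sigma^j$ at $(t,x(t),u(t))$, and let
\begin{equation}\label{jac}
d\Phi=A_t\Phi\,dt+\sum_j\bar A^j_t\Phi\,dB^j,\qquad\Phi(0)=I .
\end{equation}
All moments of $\sup_{t\le T}(|\Phi(t)|+|\Phi(t)^{-1}|)$ are bounded uniformly in $u$. With a constant $\kappa=\kappa(K,n,d)\ge1$ fixed in Section 6, put
\begin{equation}\label{D}
m=\lceil5\ell\rceil,\qquad\eps=\kappa hm^3,\qquad D(\Sigma,\sigma)=\eps\sigma\sigma'+\eps(\eps+\tr\Sigma)I .
\end{equation}
Fix a matrix $\Sigma>0$ with $\tr\Sigma\le1$, and let $\Sigma(t)=\Phi(t)\Sigma\Phi(t)'$. Let $\tau\le T$ be a $\{\G_t\}$-stopping time such that
\begin{equation}\label{wide}
\Sigma(t)\ge D(\Sigma(t),\sigma_t)\qquad\text{for }t<\tau .
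\end{equation}
When $\tr\Sigma$ is of order $\eps$, this asks for a width $\sqrt\eps$ in the directions of the noise, but only for a width $\eps$ in the others. This difference is what allows degenerate systems.

Given a stopping time $\tilde\tau\le\tau$, define
\begin{equation}\label{fields}
\beta^0_t(y)=b_t+A_t(y-x(t)),\qquad\beta^j_t(y)=\sigma^j_t+\bar A^j_t(y-x(t))
\end{equation}
for $0\le t<\tilde\tau$, and let all these fields vanish at other times. Put $\pi_t=\N(x(t\wedge\tilde\tau),\Sigma(t\wedge\tilde\tau))$.

\begin{lemma}\label{inverse}
Assume (H1), (H2) and (\ref{wide}), and let $h$ be small. There exist a $\{\G_t\}$-stopping time $\tilde\tau\le\tau$ with $P(\tilde\tau<\tau)\le Ch^4$ and measures $\nu_k$ as in Lemma \ref{sample} such that, for the fields (\ref{fields}):
\begin{itemize}
\item[(i)] $\eta_k\le Ch^5$ for all $k\ge0$;
\item[(ii)] $\nu_k$ has a density with respect to $\pi_{t_{k+1}}$, of norm at most $2$ in $L^2(\pi_{t_{k+1}})$;
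\item[(iii)] $\nu_{-1}=\pi_0$, and $\nu_k=\pi_T$ when $t_{k-1}\ge T$.
\end{itemize}
\end{lemma}

The proof, given in Section 6, runs the Fokker--Planck equation of (\ref{aux}) backwards from $\pi_t$ by a truncated series.

\begin{theorem}\label{second}
Assume (H1)--(H2) and let $h$ be small. Let $u$ be a delay-free control, let $\Sigma>0$ with $\tr\Sigma\le1$, and let $\tau$ satisfy (\ref{wide}). There exist an $h$-predictor and an $\F_0$-measurable initial state $z(0)$ of law $\N(x_0,\Sigma)$ such that
\begin{equation}\label{weak}
\big|E\psi(\tau,z(\tau))-E\psi\big(\tau,x(\tau)+\Sigma(\tau)^{1/2}\xi\big)\big|\le C(h+\tr\Sigma)
\end{equation}
for every $1$-Lipschitz function $\psi$ on $[0,T]\times R^n$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{sample} to the measures of Lemma \ref{inverse}, and take $z(0)=y(0)$. Then $E\|\rho_k-\nu_k\|\le Ch^4$ for $k\le T/h+2$. Since $B$ is $\{\F_t\}$-adapted, $\tau$ and $\tilde\tau$ are also $\{\F_t\}$-stopping times.

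We may assume $\psi(0,x_0)=0$. The suprema over $[0,T]$ of $|x-x_0|$, $|z-x_0|$ and $|\Sigma(t)|$ have bounded moments of every order. So does that of $|y-x_0|$, because $|\beta^j_t(y)|\le C(1+|x(t)-x_0|+|y-x_0|)$. Replacing $\tau$ by $\tilde\tau$ in (\ref{weak}) therefore changes each term by at most $CP(\tilde\tau<\tau)^{1/2}\le Ch^2$. From now on all processes are stopped at $\tilde\tau$.

For probability measures $Q_1,Q_2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tv}
\Big|\int F\,dQ_1-\int F\,dQ_2\Big|^2\le\|Q_1-Q_2\|\int F^2\,d(Q_1+Q_2).
\end{equation}
Apply this to the two joint laws in which $B|_{[0,t_{k+1}]}$ is Brownian and the second variable has conditional law $\rho_k$ or $\nu_k$. By (ii),
\[
E|y(t_{k-1})-x(t_{k+1})|^4\le CE(\tr\Sigma(t_{k+1}))^2+Ch^2\le C(h+\tr\Sigma)^2 .
\]
The increments of $x$ and $y$ over a time $2h$ have fourth moments at most $Ch^2$. Hence $E|y(t)-x(t)|^4\le C(h+\tr\Sigma)^2$ for all $t\le T$.

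By Taylor's formula, for $t<\tilde\tau$,
\[
|b(t,z,u)-\beta^0_t(y)|+\sum_j|\sigma^j(t,z,u)-\beta^j_t(y)|\le C|z-y|+C|y-x(t)|^2 .
\]
Both $z$ and $y$ are driven by $w$, so Gronwall's inequality gives
\[
E|z(\tilde\tau)-y(\tilde\tau)|^2\le C(h+\tr\Sigma)^2 .
\]
Finally, take the first $k$ with $t_{k-1}\ge T$. Then $y(t_{k-1})=y(\tilde\tau)$, and $\nu_k=\N(x(\tilde\tau),\Sigma(\tilde\tau))$ by (iii). By (\ref{tv}), $E\psi(\tilde\tau,y(\tilde\tau))$ is within $Ch^2$ of $E\psi(\tilde\tau,x(\tilde\tau)+\Sigma(\tilde\tau)^{1/2}\xi)$. This proves (\ref{weak}).
\end{proof}

\section{Application to Optimal Control with Delayed Information}

We return to problem (\ref{sys})--(\ref{cost}). The Lipschitz case follows directly from Theorem \ref{first}, and the bound also compares two positive delays.

\begin{theorem}\label{lip}
Under (H1), for all $h_0\ge0$ and all $(s,x_0)$,
\[
0\le V_{h_0+h}(s,x_0)-V_{h_0}(s,x_0)\le C\sqrt h .
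\]
\end{theorem}

\begin{proof}
Let $s=0$. Take a control in $\mathcal U_{h_0}(0)$ that does not use the seed, and evaluate it along the predictor of Theorem \ref{first}. Its value at time $t$ depends on $B$ up to time $t-h_0$, so it now belongs to $\mathcal U_{h_0+h}(0)$. The copy has the original cost. By (\ref{shadow}), the cost of the plant exceeds it by at most $C\sqrt h$.
\end{proof}

Now assume (H1)--(H2). Adding the accumulated running cost as a state coordinate preserves both assumptions, with a larger $K$. We may thus take $f=0$ in the next lemma and theorem. Define
\[
\bar V_h(s,x,\Sigma)=EV_h(s,x+\Sigma^{1/2}\xi).
\]
The next lemma shows that dynamic programming holds in one direction up to $O(h)$, and that $\Sigma$ can be enlarged cheaply when (\ref{wide}) is about to fail.

\begin{lemma}\label{dpp}
Assume (H1)--(H2) with $f=0$, and let $h$ be small.
\begin{itemize}
\item[(i)] $V_h$ is $C$-Lipschitz in $(s,x)$.
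\item[(ii)] Let $z$ solve (\ref{plant}) on $[s,T]$ with $u\in\mathcal U_h(s)$ and a square integrable $z(s)$ determined by the seed. Let $\tau\in[s,T]$ be a stopping time of the filtration generated by the seed and $w(\cdot)-w(s)$. Then
\[
EV_h(s,z(s))\le EV_h(\tau,z(\tau))+Ch .
\]
\item[(iii)] For every $a\in U$ and $\Sigma\ge0$,
\[
\bar V_h(s,x,\Sigma)\le\bar V_h\big(s,x,\Sigma+D(\Sigma,\sigma(s,x,a))\big)+C(\eps+\tr\Sigma).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed control, $J(s,\cdot\,;u)$ is $C$-Lipschitz. Each of $\varphi=b,\sigma,g$ satisfies, in the state variable,
\[
|\varphi(x_1)+\varphi(x_2)-2\varphi(x)|\le C\big(|x_1+x_2-2x|+|x_1-x|^2+|x_2-x|^2\big).
\]
Gronwall's inequality for the trajectories from $x\pm v$ and $x$ then gives
\[
J(s,x+v;u)+J(s,x-v;u)-2J(s,x;u)\le C|v|^2 .
\]
So $J(s,x;u)-C|x|^2$ is concave in $x$. By Jensen's inequality, for any square integrable random vector $\zeta$,
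\begin{equation}\label{jensen}
EJ(s,x+\zeta;u)\le J(s,x;u)+C(|E\zeta|+E|\zeta|^2).
\end{equation}

(i) Only the time variable remains. Shift a control from the initial time $s$ to $s+\delta$ and truncate it, or shift it back and extend it by a constant. Both operations preserve the delay. Realize the two trajectories with the same noise. Their coefficients differ by at most $K\delta$, so after equal elapsed times they are within $C\delta$ in $L^2$. The extra interval of length $\delta$ changes $Eg$ by at most $C\delta$, because $\nabla g$ is bounded and Lipschitz.

(ii) Let $s=0$. Let $\hat\tau$ be the smaller of $T$ and the first $t_k\ge\tau+h$. Partition $R^n$ into countably many Borel cells of diameter at most $h$. For each $t_k<T$ and each cell, choose a control in $\mathcal U_h(t_k)$ that does not use the seed and is $Ch$-optimal at every point of the cell.

Use $u$ until $\hat\tau$, and then the control assigned to $\hat\tau$ and to the cell of $z(\tau)$. This is admissible, because on $\{\hat\tau=t_k<T\}$ both $\tau$ and $z(\tau)$ are known at time $t_k-h$. By conditioning on the seed, its cost is at least $EV_h(0,z(0))$.

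Given $\F_\tau$, the time $\hat\tau$ and the assigned control are fixed. Moreover $\zeta=z(\hat\tau)-z(\tau)$ has conditional mean and conditional second moment at most $Ch$. By (\ref{jensen}), the cost is at most $EV_h(\hat\tau,z(\tau))+Ch$. Now use (i) and $\hat\tau-\tau\le2h$.

(iii) We first show that for every $y\in R^n$,
\begin{equation}\label{pause}
V_h(s,y)\le EV_h\big(s,y+\sqrt\eps\,\sigma(s,y,a)\xi\big)+C\eps .
\end{equation}
If $s+\eps\le T$, apply (ii) with the constant control $a$ and $\tau=s+\eps$. The state $z(\tau)$ is within $C\eps$ of $y+\sigma(s,y,a)(w(\tau)-w(s))$ in $L^2$, and (i) gives (\ref{pause}). If $s+\eps>T$, then $|V_h(s,\cdot)-g|\le C\eps$, and (\ref{pause}) follows from Taylor's formula for $g$.

Integrate (\ref{pause}) over $y\sim\N(x,\Sigma)$. By (i), replacing $\sigma(s,y,a)$ by $\sigma(s,x,a)$ costs at most $C(\eps\tr\Sigma)^{1/2}$. Adding an independent Gaussian vector of covariance $\eps(\eps+\tr\Sigma)I$ costs at most $C(\eps(\eps+\tr\Sigma))^{1/2}$. Both are at most $C(\eps+\tr\Sigma)$.
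\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under (H1)--(H2), for all $0<h\le1/2$ and all $(s,x_0)\in[0,T]\times R^n$,
\[
0\le V_h(s,x_0)-V_0(s,x_0)\le Ch\log^5(1/h),
\]
where $C$ depends only on $K,T,n,d$.
\end{theorem}

\begin{proof}
We may assume $s=0$, $f=0$ and, by Theorem \ref{lip}, that $h$ is small. Every control is a limit in measure of right-continuous step controls on deterministic partitions, and the costs converge because the data are continuous in the control \cite[Section 3.2]{K80}. It is therefore enough to prove
\begin{equation}\label{goal}
V_h(0,x_0)\le Eg(x(T))+Ch\ell^5
\end{equation}
for a delay-free step control $u$, with $C$ independent of $u$. Let $x$ and $\Phi$ solve (\ref{copy}) and (\ref{jac}) on Wiener space. Then $\sigma_t$ is right-continuous.

\emph{Step 1: the covariance updates.} Let $\theta$ be the smaller of $T$ and the first time at which $|\Phi|+|\Phi^{-1}|$ reaches $\eps^{-1/8}$. Put $H=\sup_{t\le\theta}(|\Phi(t)|+|\Phi(t)^{-1}|)$. Then
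\[
H\le\eps^{-1/8},\qquad EH^8\le C,\qquad P(\theta<T)\le C\eps .
\]
Start from $\tau_0=0$ and $\Gamma_0=\eps^2I$. Given $\tau_i$ and $\Gamma_i$, define
\begin{align*}
\Sigma_i(t)&=\Phi(t)\Gamma_i\Phi(t)',\qquad D_i(t)=D(\Sigma_i(t),\sigma_t),\\
\tau_{i+1}&=\theta\wedge\inf\{t\ge\tau_i:\ \Sigma_i(t)-D_i(t)\text{ is not positive definite}\}.
\end{align*}
If $\tau_{i+1}=\theta$, let $\Gamma_{i+1}=\Gamma_i$. Otherwise define $\Gamma_{i+1}$ by
\begin{equation}\label{update}
\Sigma_{i+1}(\tau_{i+1})=\Sigma_i(\tau_{i+1})+D_i(\tau_{i+1}).
\end{equation}
Consecutive times are allowed to coincide.

\emph{Step 2: there are few updates.} At an update, $\Sigma_i-D_i$ is not positive definite, by right-continuity. So the positive matrix $\Sigma_i^{-1/2}D_i\Sigma_i^{-1/2}$ has an eigenvalue at least $1$, and
\[
\det\Gamma_{i+1}\ge2\det\Gamma_i .
\]
On the other hand, by (\ref{D}),
\[
\tr\Gamma_{i+1}\le(1+n\eps H^4)\tr\Gamma_i+C\eps H^2\le(1+n\sqrt\eps)\tr\Gamma_i+C\eps H^2 .
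\]
Let $N=\lceil2n\log_2(1/\eps)\rceil+1$, so that $N\le C\ell$. For small $h$ we have $(1+n\sqrt\eps)^N\le2$. Hence, for $i\le N$ and $t\le\theta$,
\begin{equation}\label{trace}
\tr\Gamma_i+\tr\Sigma_i(t)\le CN\eps H^4\le CN\sqrt\eps\le1 .
\end{equation}
If $\tau_N<\theta$, then $\det\Gamma_N\ge2^N\eps^{2n}>1$, which contradicts (\ref{trace}). Thus $\tau_N=\theta$.

\emph{Step 3: each stage costs little.} Put $Y_i=\bar V_h(\tau_i,x(\tau_i),\Sigma_i(\tau_i))$, and let $i<N$. Condition on $\G_{\tau_i}$. The shifted path of $B$ is a Brownian motion, and $u$ with its past frozen is a delay-free control. The processes $x$ and $\Phi(\cdot)\Phi(\tau_i)^{-1}$ solve the corresponding equations from time $\tau_i$; see \cite{CTT} for this conditioning. Condition (\ref{wide}) holds on $[\tau_i,\tau_{i+1})$.

Apply Theorem \ref{second} with these initial data and with $\psi$ a multiple of $V_h$. Then apply Lemma \ref{dpp}(ii) to the plant that it provides. This gives
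\[
Y_i\le E\big[\bar V_h(\tau_{i+1},x(\tau_{i+1}),\Sigma_i(\tau_{i+1}))\,\big|\,\G_{\tau_i}\big]+C\big(h+\tr\Sigma_i(\tau_i)\big).
\]
At an update (\ref{update}), apply Lemma \ref{dpp}(iii) with $a=u(\tau_{i+1})$. By (\ref{trace}) and $EH^4\le C$, we obtain $EY_i\le EY_{i+1}+CN\eps$. Hence
\[
Y_0\le EY_N+CN^2\eps .
\]

\emph{Step 4: the two ends.} Lemma \ref{dpp}(i) gives $V_h(0,x_0)\le Y_0+C\eps$. On $\{\theta=T\}$, Taylor's formula gives $Y_N\le g(x(T))+C\tr\Sigma_N(T)$. On $\{\theta<T\}$, which has probability at most $C\eps$, both $Y_N$ and $E[g(x(T))|\G_\theta]$ are within $C$ of $g(x(\theta))$. Altogether,
\[
V_h(0,x_0)\le Eg(x(T))+CN^2\eps .
\]
Since $N^2\eps\le Ch\ell^5$, this is (\ref{goal}).
\end{proof}

\begin{coro}\label{holder}
Let $0<\alpha<1$. Assume (H1)--(H2), except that $\nabla g$ is only $\alpha$-H\"older with constant $K$. Then
\[
0\le V_h-V_0\le C\big(h\log^5(1/h)\big)^{(1+\alpha)/2}.
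\]
\end{coro}

\begin{proof}
Smooth $g$ with a symmetric mollifier at scale $\delta\le1$. This changes all costs by at most $C\delta^{1+\alpha}$, and the new gradient is $C\delta^{\alpha-1}$-Lipschitz. Apply Theorem \ref{main} to the new cost multiplied by $\delta^{1-\alpha}$. We get $V_h-V_0\le C(h\ell^5\delta^{\alpha-1}+\delta^{1+\alpha})$. Take $\delta^2=\min(1,h\ell^5)$, noting that $h\ell^5$ is bounded.
\end{proof}

One system with smooth coefficients shows that all these powers of $h$ are best possible. The cases $\alpha=0$, $0<\alpha<1$ and $\alpha=1$ below correspond to Theorem \ref{lip}, Corollary \ref{holder} and Theorem \ref{main}.

\begin{theorem}\label{sharp}
Let $0\le\alpha\le1$, $U=[-1,1]$, $f=0$, and
\[
dx_1=dw^1,\qquad dx_2=(\sin x_1-u)dw^2 .
\]
Let $g(x)=\phi(|x_2|)$, where $\phi(r)=r^{1+\alpha}$ on $[0,1]$ and $\phi$ is continued by its tangent line. Then $V_0(0,0)=0$, and there is $c=c(T)>0$ such that $V_h(0,0)\ge ch^{(1+\alpha)/2}$ for small $h$.
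\end{theorem}

\begin{proof}
The control $u=\sin w^1$ has zero cost. Let $u\in\mathcal U_h(0)$, $h\le\min(1/16,T/2)$ and $t\in[h,T]$. Condition on $\F_{t-h}$ and suppose that $|w^1(t-h)|\le1/2$. Consider the two events $\pm(w^1(t)-w^1(t-h))\in[\sqrt h,2\sqrt h]$. On them, $\sin w^1(t)$ ranges over two intervals at distance at least $\sqrt h$ from each other. One of these intervals is at distance at least $\sqrt h/2$ from $u(t)$. Thus
\[
P\big(|\sin w^1(t)-u(t)|\ge\sqrt h/2\big)\ge c_0>0 .
\]
The time spent in this event is at most $T$ and has mean at least $c_0T/2$. Hence the quadratic variation of $x_2$ satisfies $P(\langle x_2\rangle_T\ge c_1h)\ge c_1$ for some $c_1=c_1(T)>0$.

Let $\lambda=\sqrt{c_1h}$, and let $\tau$ be the smaller of $T$ and the first time at which $|x_2|=\lambda$. Doob's inequality gives $P(\tau<T)\le E|x_2(T)|/\lambda$. Also
\[
E\langle x_2\rangle_\tau=Ex_2(\tau)^2\le\lambda E|x_2(T)| .
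\]
Therefore $c_1\le P(\langle x_2\rangle_T\ge\lambda^2)\le2E|x_2(T)|/\lambda$. Jensen's inequality for $\phi$ finishes the proof.
\end{proof}

\section{Conclusions}

For systems with bounded coefficients on a finite horizon, we have determined the worst-case order of the loss caused by delayed knowledge of the noise. It is $\sqrt h$ under (H1). Under (H1)--(H2) it is $h$, up to a power of $\log(1/h)$. The first order behavior suggested by the linear-quadratic theory thus holds, up to this factor, for nonlinear systems with controlled and degenerate diffusion.

The power $5$ of the logarithm comes from the method. We do not know whether the logarithm can be removed.

\section{Appendices}

This section proves Lemma \ref{inverse}. Let $\gamma=\N(0,I)$, and let $\|\cdot\|_q$ be the norm of $L^q(\gamma)$. We use Gaussian hypercontractivity \cite[Chapter 5]{Janson}: a polynomial $p$ of degree at most $k$ satisfies
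\begin{equation}\label{hyper}
\|p\|_q\le(q-1)^{k/2}\|p\|_2,\qquad q\ge2 .
\end{equation}

\emph{Step 1: normalized coordinates.} Put $\Lambda(t)=\Phi(t)\Sigma^{1/2}$ and $\Psi_t(\zeta)=x(t)+\Lambda(t)\zeta$. For $t<\tau$, condition (\ref{wide}) gives
\[
|\Lambda^{-1}\sigma_t|\le C\eps^{-1/2},\qquad|\Lambda^{-1}|\le C\eps^{-1},\qquad|\Lambda^{-1}|\,|\Lambda|\le C\eps^{-1/2}.
\]
As $\eps\le1$ for small $h$, it follows that
\begin{equation}\label{small}
|\Lambda^{-1}\sigma^j_t|+|\Lambda^{-1}\bar A^j_t\Lambda|\le C\eps^{-1/2},\qquad|\Lambda^{-1}b_t|+|\Lambda^{-1}A_t\Lambda|\le C\eps^{-1}.
\end{equation}
Let $\tilde\tau$ be the smaller of $\tau$ and the first time $t$ at which, with $t_k<t\le t_{k+1}$,
\[
|\Lambda(t_k)^{-1}(x(t)-x(t_k))|+|\Lambda(t_k)^{-1}\Lambda(t)-I|\ge1/2 .
\]
The It\^o coefficients of these two processes are the quantities in (\ref{small}) multiplied on the left by $\Lambda(t_k)^{-1}\Lambda(t)$, which is bounded before $\tilde\tau$. So on one interval their drifts and quadratic variations are at most $Ch/\eps\le Cm^{-3}$. The exponential martingale inequality gives, for small $h$,
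\[
P(\tilde\tau<\tau)\le Ch^{-1}e^{-m^3/C}\le Ch^4 .
\]

From now on, stop $x$ and $\Lambda$ at $\tilde\tau$ and extend them as constants for $t<0$. Then $\pi_t$ is the image of $\gamma$ under $\Psi_t$. Let $t-2h\le r\le t$. The map $\Psi_r^{-1}\Psi_t$ is a composition of at most six maps of the form $(\Psi_{t_k}^{-1}\Psi_{v})^{\pm1}$ with $v\in[t_k,t_{k+1}]$. Hence it and its inverse have bounded coefficients. By (\ref{small}), the affine fields
\begin{equation}\label{frame}
\tilde\beta^j(\zeta)=\Lambda(t)^{-1}\beta^j_r(\Psi_t(\zeta))
\end{equation}
have coefficients at most $C\eps^{-1/2}$ for $j\ge1$, and at most $C\eps^{-1}$ for $j=0$. Here $C$ depends on $K,n,d$ but not on $\kappa$.

\emph{Step 2: products of generators.} Let
\[
L_r\varphi=(\beta^0_r)'\nabla\varphi+\frac12\sum_{j=1}^d(\beta^j_r)'\nabla^2\varphi\,\beta^j_r ,
\]
and let $L_r^*$ be its adjoint, acting on densities. In the coordinate $\zeta=\Psi_t^{-1}(y)$, the operator $L_r^*$ sends $p\gamma$ to $(\mathcal Lp)\gamma$, where
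\[
\mathcal Lp=\sum_a\partial_a^*(\tilde\beta^0_ap)+\frac12\sum_{j\ge1}\sum_{a,c}\partial_a^*\partial_c^*(\tilde\beta^j_a\tilde\beta^j_cp),\qquad\partial_a^*=\zeta_a-\partial_a .
\]
On polynomials of degree at most $k$, the Hermite expansion shows that $\partial_a$ and $\partial_a^*$ have $L^2(\gamma)$ norm at most $\sqrt{k+1}$. Multiplication by $\zeta_a$ equals $\partial_a+\partial_a^*$. So $\mathcal L$ raises the degree by at most $4$, and by the bounds on (\ref{frame}) its norm on these polynomials is at most $C(k+4)^2/\eps$. By induction, for $r_1,\dots,r_i\in[t-2h,t]$,
\begin{equation}\label{prod}
L^*_{r_1}\cdots L^*_{r_i}\pi_t=(p\circ\Psi_t^{-1})\,\pi_t,\qquad\deg p\le4i,\qquad\|p\|_2\le(C_0/\eps)^i(i!)^2 ,
\end{equation}
with $C_0=C_0(K,n,d)\ge1$. We fix $\kappa=8C_0$.

\emph{Step 3: the measures.} For $0\le t-s\le2h$, let $I_0$ be the identity and define
\[
I_i(s,t)=\int_{s<r_1<\dots<r_i<t}L^*_{r_1}\cdots L^*_{r_i}\,dr_1\cdots dr_i,
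\]
\[
G_{s,t}=\sum_{i=0}^m(-1)^iI_i(s,t),\qquad\nu_{s,t}=G_{s,t}\pi_t .
\]
The signed measure $\nu_{s,t}$ is $\G_t$-measurable. Its total mass is $1$, since the terms with $i\ge1$ are divergences. In the coordinate $\zeta$, its density with respect to $\gamma$ is $p=1+p_1+\dots+p_m$. By (\ref{prod}), $\deg p_i\le4i$ and
\[
\|p_i\|_2\le(2C_0h/\eps)^i\,i!\le(4m^2)^{-i}.
\]
By (\ref{hyper}), $\|p_i\|_m\le4^{-i}$, and so $\|p-1\|_m\le1/3$. The negative part of $p$ is at most $|p-1|^m$. Hence $\|\nu_{s,t}^-\|\le3^{-m}\le h^5$.

Let $\nu_k$ be the positive part of $\nu_{t_{k-1},t_{k+1}}$, normalized to mass $1$. Then
\begin{equation}\label{pos}
\|\nu_k-\nu_{t_{k-1},t_{k+1}}\|\le2h^5 .
\end{equation}
Its density is at most $|p|$, which proves (ii). Property (iii) holds because $L_r=0$ outside $[0,T]$.

For the last two steps, note that (\ref{prod}) bounds both $h\|I_m(s,t)L_t^*\pi_t\|$ and $h\|L_s^*I_m(s,t)\pi_t\|$ by
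\begin{equation}\label{rem}
h\,\frac{(2h)^m}{m!}\Big(\frac{C_0}{\eps}\Big)^{m+1}((m+1)!)^2\le\Big(\frac{4C_0hm}{\eps}\Big)^{m+1}\le e^{-m}\le h^5 .
\end{equation}

\emph{Step 4: $\nu_{s,t}$ is almost a martingale in $t$.} For each $\zeta$, the process $\Psi_t(\zeta)$ solves (\ref{aux}) with $B$ in place of $w$. The density $\pi_t(y)$ is a smooth function of $(x(t),\Lambda(t),y)$, so it has an It\^o differential. Its coefficients are identified by applying It\^o's formula to $\int\varphi(\Psi_t(\zeta))\gamma(d\zeta)$ for $\varphi\in C_c^\infty$. The result is
\[
d\pi_t=L_t^*\pi_t\,dt-\sum_j\operatorname{div}(\beta^j_t\pi_t)\,dB^j ,
\]
and it may be differentiated in $y$.

The coefficients of the differential operator $G_{s,t}$ are adapted and absolutely continuous in $t$, and $\partial_tI_i=I_{i-1}L_t^*$. In the product rule all drift terms cancel except the last:
\[
d\nu_{s,t}=(-1)^mI_m(s,t)L_t^*\pi_t\,dt-\sum_jG_{s,t}\operatorname{div}(\beta^j_t\pi_t)\,dB^j .
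\]
For fixed $h$, each stochastic integrand equals $\pi_t(y)$ times a polynomial in $\Psi_t^{-1}(y)$ of bounded degree and with bounded coefficients. It is thus at most a constant times $|\det\Lambda(t)|^{-1}$, which is square integrable. So for every $y$ the stochastic integrals are martingales. Taking conditional expectations, integrating in $y$ and using (\ref{rem}), we get
\begin{equation}\label{mart}
\big\|E[\nu_{t_{k-1},t_{k+1}}|\G_{t_k}]-\nu_{t_{k-1},t_k}\big\|\le h^5 .
\end{equation}

\emph{Step 5: $\nu_{s,t}$ almost solves the Fokker--Planck equation in $s$.} Freeze the path of $B$. From $\partial_sI_i=-L_s^*I_{i-1}$ we obtain
\[
\partial_s\nu_{s,t}-L_s^*\nu_{s,t}=-(-1)^mL_s^*I_m(s,t)\pi_t .
\]
Let $\varphi\in C_c^\infty$ with $|\varphi|\le1$. For $s\in[t_{k-2},t_{k-1}]$, let $\varphi_s(y)$ be the expectation of $\varphi$ at time $t_{k-1}$ for the frozen equation (\ref{aux}) started at $(s,y)$. The solution is affine in its initial point. Hence $\varphi_s$ has bounded derivatives of all orders in $y$, and it solves $\partial_s\varphi_s+L_s\varphi_s=0$ in integrated form. Also $|\varphi_s|\le1$.

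The density of $\nu_{s,t_k}$ is a polynomial times a Gaussian, so we may integrate by parts. For almost every $s$,
\[
\Big|\frac{d}{ds}\int\varphi_s\,d\nu_{s,t_k}\Big|\le\|L_s^*I_m(s,t_k)\pi_{t_k}\| .
\]
Integrating in $s$, using (\ref{rem}) and taking the supremum over $\varphi$ gives
\begin{equation}\label{fp}
\big\|P_{t_{k-2},t_{k-1}}\nu_{t_{k-2},t_k}-\nu_{t_{k-1},t_k}\big\|\le h^5 .
\end{equation}
Together, (\ref{pos}), (\ref{mart}) and (\ref{fp}) yield $\eta_k\le6h^5$. This is (i), and Lemma \ref{inverse} is proved. \qed

\end{document}
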